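\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ke}{\kappa_\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Optimal Exponent of Gradient Methods\\ for Uniformly Convex Problems of $s$-Laplacian Type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast gradient methods minimize a $p$-uniformly convex and $q$-weakly smooth energy with an error of order $n^{-p(3q-2)/(2(p-q))}$ after $n$ evaluations, and this rate is optimal for the class. We determine how far the exponent can be raised for unconstrained energies of $s$-Laplacian type. These are energies whose Bregman distance is equivalent to a Barrett--Liu quasi-norm with exponents in $[s,2]$, where $s>1$. A method sees only values and gradients and does not know the quasi-norm. For $1\le q\le2\le p$ and $p>q$, we show that no randomized method has an exponent larger than $pq/(p-q)$ in high dimension. We construct a randomized method that attains this exponent in every dimension, up to a subpolynomial factor in the expected number of evaluations. For $q=s<2$, we also construct energies of this type on which the generic exponent cannot be improved without visiting points where the gradient is polynomially larger than at the initial guess.
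\end{abstract}

\noindent\textbf{Keywords:} gradient methods, lower bounds, uniform convexity, weak smoothness, quasi-norms

\noindent\textbf{MSC Classification:} 90C25, 90C60, 68Q25, 65K05

\section{Introduction}
We study the number of evaluations of $(f,\nabla f)$ needed to solve
\begin{equation}\label{model}
\min_{x\in X}f(x),
\end{equation}
where $X$ is a Euclidean space and $f$ is convex, differentiable and coercive. Let $x^*$ be a minimizer. A point $x$ is an $\epsilon$-solution if $f(x)-f(x^*)\le\epsilon$. All our hypotheses concern the Bregman distance
\[
D_x(h)=f(x+h)-f(x)-\ip{\nabla f(x)}{h}.
\]

\begin{definition}\label{Def:pq}
The function $f$ is $(p,\mu)$-uniformly convex and $(q,L)$-weakly smooth on a convex set $K$ if
\[
\frac{\mu}{p}\|h\|^p\le D_x(h)\le\frac Lq\|h\|^q,\qquad x,\ x+h\in K.
\]
\end{definition}

Park~\cite{Park} designed momentum methods for this class. The motivating example there is the finite element $s$-Laplacian energy
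\begin{equation}\label{sLap}
f(u)=\frac1s\int_\Omega|\nabla u|^s\,dx-\int_\Omega\beta u\,dx,
\end{equation}
for which $p=2$ and $q=s$ when $1<s<2$. The two bounds in Definition~\ref{Def:pq} are then far apart. Finite element analysis closes this gap with the quasi-norm of Barrett and Liu~\cite{BL}, which leads to the following notion.

\begin{definition}\label{Def:type}
Let $1<s\le2$ and $Q\ge1$. The function $f$ is of type $(s,Q)$ if there are a $\sigma$-finite measure space $(\Omega,\nu)$, exponents $s_\omega\in[s,2]$, and affine maps $r_x(\omega)=r_0(\omega)+A_\omega x$ into a Euclidean space, all measurable in $\omega$, such that
\begin{equation}\label{type}
\int\phi(|r_x|,|Ah|)\,d\nu\le D_x(h)\le Q\int\phi(|r_x|,|Ah|)\,d\nu,\qquad x,h\in X.
\end{equation}
Here $\phi(a,t)=(a+t)^{s_\omega-2}t^2$, $\phi(0,0)=0$, and $\omega$ is suppressed.
\end{definition}

For $\sigma\in[s,2]$ and vectors $r,u$ of any dimension, it is classical~\cite{BL,DE} that
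\begin{equation}\label{classical}
\tfrac1\sigma|r+u|^\sigma-\tfrac1\sigma|r|^\sigma-|r|^{\sigma-2}r\cdot u\asymp(|r|+|u|)^{\sigma-2}|u|^2,
\end{equation}
with constants depending only on $s$. The type is preserved under sums and under the addition of affine functions. Hence \eqref{sLap}, its variable exponent versions, graph $s$-Laplacians, and $\ell_s$ regression with or without a quadratic penalty are of type $(s,Q)$, with $Q$ depending only on $s$. A function of type $(s,Q)$ need not itself be a sum or an integral.

The complexity of \eqref{model} under Definition~\ref{Def:pq} alone is well understood. Nemirovskii and Nesterov~\cite{NN} found the exponent $\frac{p(3q-2)}{2(p-q)}$. It is attained by restarting the universal fast gradient method~\cite{Nes15,RD} and, up to a logarithm, by the momentum methods of~\cite{Park}. Matching lower bounds were proved in~\cite{Doikov,BB}. For weakly smooth convex functions, randomization alone does not improve the exponent in high dimension~\cite{DG20}, and recent work optimizes the leading constant~\cite{ZG}.

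Faster methods are known when the formula for $f$ is available. Smoothing~\cite{Nes05} changes the integrand, and this approach was recently developed for $\ell_s$ regression by Xin and Deng~\cite{XD}. Inequality~\eqref{classical} underlies iterative refinement~\cite{AKPS} and the linear convergence of Schwarz methods~\cite{LP}, which solve auxiliary problems built from $A$. Randomized smoothing needs only gradients, but its gain is in parallel rounds and depends on the dimension or on the subdifferentials~\cite{DBW,DG24}.

We ask how far the rates of~\cite{Park} can be improved under Definition~\ref{Def:type} when only $f$ and $\nabla f$ can be evaluated. The optimal exponent turns out to be $\frac{pq}{p-q}$. Theorem~\ref{Thm:lower} gives the lower bound, by adapting arguments for random quadratics~\cite{Sim,BHSW}; see~\cite{DEM,Shamir} for the sharp bounds in the quadratic case. Our main result, Theorem~\ref{Thm:upper}, shows that this bound is attained up to a subpolynomial factor. For $p=2$ and $q<2$ the gain is exactly one power of $n$. For instance, the rate $n^{-5}$ for the test case $s=3/2$ of~\cite{Park} becomes $n^{-6+o(1)}$. A second lower bound, Theorem~\ref{Thm:barrier}, shows that such a gain requires visiting points with large gradients.

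Section~\ref{Sec:Setting} states the assumptions and recalls the generic bound. Section~\ref{Sec:Lower} contains the lower bounds and Section~\ref{Sec:Upper} the matching method. Section~\ref{Sec:FEM} returns to \eqref{sLap}, and Section~\ref{Sec:Conclusion} discusses what remains open.

\section{Fast gradient methods and quasi-norms}\label{Sec:Setting}
Fix an initial guess $x_0$ and let $K_0=\{x:f(x)\le f(x_0)\}$. The first assumption is that of~\cite{Park}, without a composite term.

\begin{assumption}\label{Ass:pq}
The function $f$ is $(p,\mu)$-uniformly convex and $(q,L)$-weakly smooth on $K_0$, where $\mu,L>0$, $1\le q\le2\le p$, and $p>q$.
\end{assumption}

\begin{assumption}\label{Ass:type}
The function $f$ is of type $(s,Q)$ for some $1<s\le2$.
\end{assumption}

A \emph{call} returns $f$ and $\nabla f$ at one point of $X$. A method may be randomized. It knows $p,q,s,Q,L,\mu$ and $\epsilon$, but nothing else about the objects in Definition~\ref{Def:type}. Define the condition number at accuracy $\epsilon$ by
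\[
\ke=\frac{L^{2/q}}{\mu^{2/p}}\,\epsilon^{-\frac{2(p-q)}{pq}}.
\]
The iteration bound given in~\cite[Section~4]{Park} then reads
\begin{equation}\label{generic}
O\Bigl(\ke^{\frac{q}{3q-2}}\log\frac1\epsilon\Bigr).
\end{equation}
We show that under Assumption~\ref{Ass:type} the optimal exponent of $\ke$ is $1/2$. This is smaller than $\frac q{3q-2}$ whenever $q<2$.

Below, $c$, $C$, and the constants in $\lesssim$ are positive and depend only on $p,q,s,Q$. The following consequences of \eqref{type} are proved in Appendix~\ref{App}.

\begin{lemma}\label{Lem:calculus}
Under Assumption~\ref{Ass:type}, the following hold for $x,y,h,h_i\in X$ and $t\in\R$.
\begin{enumerate}
\item[(a)] $\min\{|t|^s,t^2\}D_x(h)\lesssim D_x(th)\lesssim\max\{|t|^s,t^2\}D_x(h)$.
\item[(b)] $D_x(h_1+\dots+h_m)\lesssim m\sum_iD_x(h_i)$.
\item[(c)] $D_y(h)\lesssim D_x(h)+D_x(y-x)$ and $D_x(h)\lesssim D_y(h)+D_x(y-x)$.
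\item[(d)] $|\ip{\nabla f(y)-\nabla f(x)}{h}|\lesssim D_x(y-x)+D_x(h)$.
\end{enumerate}
\end{lemma}

\section{Lower bounds for problems of $s$-Laplacian type}\label{Sec:Lower}
In this section $X=\R^d$, $x_0=0$, and $e$ is a fixed unit vector. Let $B$ be a $(d+1)\times d$ matrix with independent $\mathcal N(0,1/d)$ entries. As in~\cite{BHSW}, we use the fact that the unexplored part of $B$ remains Gaussian.

\begin{lemma}\label{Lem:Gauss}
Let $d\ge2N$. Suppose that each of the points $x_1,\dots,x_N$ is determined by an independent random seed and by the vectors $B^TBx_j$ at the preceding points. Then there is a random vector $\xi$ such that $\E\|\xi\|^2\le2N$ and $\ip{e}{x_N}=\ip{\xi}{Bx_N}$.
\end{lemma}
\begin{proof}
Choose orthonormal vectors $v_1,\dots,v_N$ successively so that $x_k\in V_k=\operatorname{span}\{v_1,\dots,v_k\}$, and put $W_k=BV_k$. The seed, $B|_{V_k}$, and $B^T|_{W_k}$ determine $v_{k+1}$. Given these data, the block of $B$ from $V_k^\perp$ to $W_k^\perp$ has independent $\mathcal N(0,1/d)$ entries. This follows by induction from rotation invariance, since passing from $k$ to $k+1$ reveals only one column of the block and then one row:
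\[
\eta=P_{W_k^\perp}Bv_{k+1},\qquad \zeta=P_{V_{k+1}^\perp}B^T\eta/\|\eta\|.
\]
These are conditionally independent Gaussian vectors of dimensions $d+1-k$ and $d-k-1$. Thus
\[
\E\|\eta\|^{-2}=\frac{d}{d-k-1},\qquad \E\|\zeta\|^2=\frac{d-k-1}{d}.
\]
Starting from $\xi_0=0$, we construct $\xi_k\in W_k$ such that $e_k=e-B^T\xi_k$ is orthogonal to $V_k$. With $a=\ip{e_k}{v_{k+1}}$, set $\xi_{k+1}=\xi_k+a\eta/\|\eta\|^2$. Then
\[
e_{k+1}=e_k-av_{k+1}-a\zeta/\|\eta\|\in V_{k+1}^\perp.
\]
It follows that $\E\|e_{k+1}\|^2=\E\|e_k\|^2=1$ and $\E\|\xi_{k+1}\|^2\le\E\|\xi_k\|^2+2$. Take $\xi=\xi_N$.
\end{proof}

Given $N\ge1$, set $\gamma=1/(48N)$, $\tau=\sqrt\gamma/4$, $H=B^TB+\gamma^2I$, and $\|x\|_H^2=\ip{Hx}{x}$. For $1<\sigma\le2$, define
\[
f_\sigma(x)=\chi(\|x\|_H)-\tau\ip ex,\qquad \chi(t)=\frac{(1+t^2)^{\sigma/2}-1}{\sigma}.
\]
We call $B$ \emph{regular} if it has full rank, $\|B\|\le3$, and $\frac1{2\gamma}\le\ip{H^{-1}e}{e}\le\frac1\gamma$.

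\begin{lemma}\label{Lem:hard}
If $B$ is regular, then $f_\sigma(x)\le0$ implies $\|x\|_H\le1$. Moreover, let $d$ be large enough in terms of $N$. For every method making fewer than $N$ calls, there is a regular $B$ such that the output $x$ satisfies $f_\sigma(x)-\min f_\sigma\ge1/128$ with probability at least $1/2$.
\end{lemma}
\begin{proof}
We have $\frac13\min\{t,t^2\}\le\chi(t)\le\frac12t^2$. For regular $B$, we also have $\tau|\ip ex|\le\|x\|_H/4$, which gives the first assertion. Furthermore,
\[
\min f_\sigma\le-\tfrac12\tau^2\ip{H^{-1}e}{e}\le-\tfrac1{64}.
\]
As $d\to\infty$, we have $\|B\|\to2$ in probability, and the spectral distribution of $B^TB$ converges to the Marchenko--Pastur law with ratio one~\cite{BS}. Therefore, in probability,
\[
\tfrac1d\operatorname{tr}H^{-1}\to\tfrac12\bigl(\sqrt{1+4\gamma^{-2}}-1\bigr)\in\bigl(\tfrac1{2\gamma},\tfrac1\gamma\bigr).
\]
By rotation invariance, $\ip{H^{-1}e}{e}$ differs from $\frac1d\operatorname{tr}H^{-1}$ by $O(\gamma^{-2}d^{-1/2})$ in $L^2$. Hence $B$ is regular with probability at least $3/4$ for large $d$.

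A call at $x$ can be answered from $B^TBx$. Apply Lemma~\ref{Lem:Gauss} with the output as $x_N$. With probability at least $1/2$, the matrix $B$ is regular and $\|\xi\|^2\le8N$. On this event, either $f_\sigma(x)>0$ or
\[
f_\sigma(x)\ge\tfrac13\|x\|_H^2-\tau\|\xi\|\|x\|_H\ge-\tfrac34\tau^2\|\xi\|^2\ge-\tfrac1{128}.
\]
Averaging over $B$ completes the proof.
\end{proof}

Rescaling the argument, or rescaling the function together with the accuracy, changes neither $\ke$ nor the type. An instance with parameters $L',\mu',\epsilon'$ can therefore be rescaled to the parameters $L,\mu,\epsilon$ whenever its condition number is at most $\ke$. We take $\epsilon'=1/256$.

\begin{theorem}\label{Thm:lower}
Let $1<s\le2$, let $p,q,L,\mu$ be as in Assumption~\ref{Ass:pq}, and let $N$ be an integer with $1\le N\le c\ke^{1/2}$. In sufficiently large dimension, for every method making fewer than $N$ calls, there is an energy
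\[
f(x)=\tfrac1s|r_0+Ax|^s+\textup{(an affine function)}
\]
satisfying Assumption~\ref{Ass:pq} on which the method fails to return an $\epsilon$-solution with probability at least $1/2$.
\end{theorem}
\begin{proof}
The function $f_s$ has the stated form. On $[0,1]$, both $\chi''(t)$ and $\chi'(t)/t$ lie in $[1/3,1]$. For regular $B$ and $x,x+h\in K_0$, Lemma~\ref{Lem:hard} therefore gives
\[
\|h\|_H\le2,\qquad \tfrac16\|h\|_H^2\le D_x(h)\le\tfrac12\|h\|_H^2.
\]
Since $\gamma^2I\preceq H\preceq10I$, Assumption~\ref{Ass:pq} holds with $L'=10$ and $\mu'=(\gamma/2)^p$. The condition number is at most $CN^2$, and the result follows from Lemma~\ref{Lem:hard} by rescaling.
\end{proof}

Next we show that the generic exponent in \eqref{generic} remains a barrier as long as the observed gradients stay moderate. We soften a quadratic in each spectral band, but only where its gradient is large.

\begin{theorem}\label{Thm:barrier}
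Let $1<q=s<2\le p$ and $\lambda\ge1$, and let $N$ be an integer with
\[
1\le N\le c\,\ke^{\frac{s}{3s-2}}\lambda^{-\frac{2(2-s)}{3s-2}}.
\]
In sufficiently large dimension, for every method making fewer than $N$ calls, there is an energy $f$ satisfying Assumptions~\ref{Ass:pq} and~\ref{Ass:type}, with $Q$ depending only on $s$, for which the following holds with probability at least $1/2$. Either the output is not an $\epsilon$-solution, or the method queries or outputs a point $x$ with $\|\nabla f(x)\|>\lambda\|\nabla f(x_0)\|$.
\end{theorem}
\begin{proof}
Take $B$ from Lemma~\ref{Lem:hard} for the quadratic $f_2$, and let $x^*$ minimize $f_2$. For $j\ge0$, put $\sigma_j=3\cdot2^{-j}$. Let $\Pi_j$ be the orthogonal projection onto the right singular vectors of $B$ with singular values in $(\sigma_j/2,\sigma_j]$. Set $t_j=2\lambda\tau/\sigma_j$ and $\psi_j(t)=\int_0^t\min\{y,t_j^{2-s}y^{s-1}\}\,dy$, and define
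\[
f(x)=f_2(x^*)+\frac{\gamma^2}{2}\|x-x^*\|^2+\sum_j\psi_j\bigl(\|B\Pi_j(x-x^*)\|\bigr).
\]
The values and gradients of $f$ and $f_2$ agree on
\[
\mathcal Z=\{x:\|B\Pi_j(x-x^*)\|\le t_j\text{ for all }j\}.
\]
If $x\notin\mathcal Z$, then $\|By\|>t_j$ for some $j$, where $y=\Pi_j(x-x^*)$. Hence
\[
\ip{\nabla f(x)}{y}\ge\psi_j'(\|By\|)\|By\|>\tfrac12t_j\sigma_j\|y\|=\lambda\tau\|y\|,
\]
and the same lower bound holds for $f_2$. Since $\|\nabla f_2(0)\|=\tau$, we get $0\in\mathcal Z$. It follows that $\|\nabla f(x)\|\le\lambda\|\nabla f(0)\|$ implies $x\in\mathcal Z$. A run on $f$ that visits only such points coincides with the run on $f_2$ with the same seed, and has the same error.

It remains to check the assumptions. The Hessian of $y\mapsto\psi_j(|y|)$ is equivalent to that of $y\mapsto t_j^{2-s}|(t_j,y)|^s$, with constants depending only on $s$. By \eqref{classical}, $f$ is of type $(s,Q)$. For the same reason, the Bregman distance of the sum over $j$ is at most
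\[
C\sum_jt_j^{2-s}\sigma_j^s\|h\|^s\lesssim(\lambda\tau)^{2-s}\|h\|^s\sum_j\sigma_j^{2s-2}\lesssim(\lambda\tau)^{2-s}\|h\|^s.
\]
As $f(0)-f(x^*)\le1/32$, the diameter of $K_0$ is at most $1/\gamma$. Thus $(\gamma\|h\|)^p\le\gamma^2\|h\|^2\le(\gamma\|h\|)^s$ for $h\in K_0-K_0$. Since $\gamma^s\lesssim\tau^{2-s}$, Assumption~\ref{Ass:pq} holds with $\mu'=\gamma^p$ and $L'=C(\lambda\tau)^{2-s}$. The condition number is at most $C\lambda^{2(2-s)/s}N^{(3s-2)/s}$, and we rescale.
\end{proof}

In particular, a method that succeeds with $\ke^{1/2+o(1)}$ calls must, on some instances, amplify the gradient by a factor $\ke^{1/4-o(1)}$.

\section{Acceleration for problems of $s$-Laplacian type}\label{Sec:Upper}
We now construct such a method. It is recursive, and each level performs the following task.

\begin{definition}\label{Def:solver}
A $(\rho,\Gamma)$-solver of cost $T$ receives $x,g\in X$ and $E,R>0$. For every $f$ of type $(s,Q)$, it makes at most $T$ calls in expectation and returns one of the following, indicating which:
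\begin{itemize}
\item a \emph{descent direction} $h$, with $\|h\|\le R$, $D_x(h)\le E$, and $\ip gh\le-E/\Gamma$;
\item a \emph{certificate} $z$, with $\|z\|\le E/R$ and $|\ip{g-z}{h}|\le E+D_x(h)$ for all $h\in X$;
\item a \emph{stiff direction} $u$, with $\|u\|\le R/\rho$ and $D_x(u)\ge E$.
\end{itemize}
\end{definition}

For every $\Gamma\ge1$ there is a $(1,\Gamma)$-solver of cost $2$. If $\|g\|\le E/R$, then $g$ is a certificate. Otherwise $-Rg/\|g\|$ is a descent direction or a stiff direction.

Our aim is to multiply $\rho$ by almost $n$ while multiplying the cost by little more than $n$. Replacing $f$ by $D_x(R\,\cdot)/E$ and $g$ by $Rg/E$ preserves the type. Through the proof of Proposition~\ref{Prop:amplify}, we may thus assume that the center is $0$, that $E=R=1$, and that $f=D_0$. For $0<\alpha\le1$, define
\[
\Psi(x,Z)=\frac14\int_{[-1,1]^2}f(t_1x+\alpha t_2Z)\,dt,\qquad G(x,Z)=\Psi(x,Z)+\frac12\bigl(1+\ip gx\bigr)^2.
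\]
Gradients of these functions are taken in $x$. The key property is that averaging along $Z$ makes $\Psi$ smooth relative to $D_Z$ at every $x$. The next lemma is proved in Appendix~\ref{App}.

\begin{lemma}\label{Lem:average}
The following hold with constants independent of $\alpha$.
\begin{enumerate}
\item[(a)] $f(x)\lesssim\Psi(x,Z)\lesssim f(x)+f(Z)$.
\item[(b)] $\int\phi(|r_0|+|Ax|+|AZ|,|Ah|)\,d\nu\lesssim\Psi(x+h,Z)-\Psi(x,Z)-\ip{\nabla\Psi(x,Z)}{h}\lesssim\alpha^{-1}D_Z(h)$.
\item[(c)] $0\le\frac12\Psi(x,Z+u)+\frac12\Psi(x,Z-u)-\Psi(x,Z)\lesssim\alpha D_Z(u)$.
\item[(d)] If $f(x)+f(Z)\le\Lambda$, the midpoint rule with $j^2$ nodes computes $\nabla\Psi(x,Z)$ with an error $\eta$ such that $|\ip\eta h|\lesssim j^{1-s}(\Lambda+D_Z(h))$ for all $h$.
\end{enumerate}
\end{lemma}

Fix an integer $b\ge2$ and let $n=2^{b-1}$. For $1\le k\le n$, let $2^{m_k-1}$ be the largest power of two dividing $k$, so that $m_k\le b$. Algorithm~\ref{Alg} takes $n$ implicit momentum steps for $G$. It keeps a momentum $w$ and anchors $a_0,\dots,a_{b-1}$. In step $k$, it seeks an almost stationary point of
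\[
P_k(x,Z)=G(x,Z)+\frac1{2m_k}\Bigl\|n\sum_{\ell<m_k}(x-a_\ell)-w\Bigr\|^2,
\]
using a solver centered at $Z$ as a preconditioner. The point $Z$ performs a random walk, whose updates we call \emph{kicks}.

Several ingredients are borrowed. Inexact proximal steps are as in~\cite{MS}, the bound on averaged gradients by energy conservation is as in~\cite{DJ}, and recursive preconditioning is as in~\cite{ST}. The anchors are a dyadic version of negative momentum~\cite{Katyusha}. The analysis uses Rademacher--Menshov chaining and a square function estimate in the spirit of~\cite{Burkholder}.

\begin{algorithm}[ht]
\caption{One attempt at amplifying a $(\rho,\Gamma)$-solver}\label{Alg}
\begin{algorithmic}
\State Let $a_0=\dots=a_{b-1}=v=w=Y=Z=0$ and $k=1$.
\State Throughout, $x$ denotes $(v+\sum_{\ell<m_k}a_\ell)/m_k$, and each $\pm$ is a fresh fair sign.
\For{$N=0,1,2,\dots$, as long as $k\le n$,}
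\State If $f(x)+f(Z)+N/n>\Lambda$, abort.
\State Compute $\tilde g$ with $|\ip{\tilde g-\nabla P_k(x,Z)}{h}|\le\frac{\alpha}{4\Gamma}(\frac1n+D_Z(h))$ for all $h$, by Lemma~\ref{Lem:average}(d).
\State Run the solver with input $(Z,\ \tilde g/\alpha,\ 1/n,\ n^{-3/2})$.
\If{it returns a descent direction $h$}
\State If $|\ip gh|>n^{-1/2}$, stop. Otherwise set $v\leftarrow v+m_k\theta h$.
\ElsIf{it returns a stiff direction $u$}
\State If $\max\{f(Y+u),f(Y-u)\}\ge1$, stop. Otherwise set $(Y,Z)\leftarrow(Y,Z)\pm(u,u)$.
\ElsIf{it returns a certificate $z$}
\State Complete step $k$: record $x_k=x$, $v_k=v$, $Z_k=Z$, and $w_k=nv-\alpha z/n$.
\State Among the edges $a_\ell-x_k$ with $\ell<m_k$, let $u_k$ maximize $D_Z$.
\State Set $a_\ell\leftarrow x_k$ for $\ell<m_k$, then $w\leftarrow w_k$, $Z\leftarrow Z\pm u_k$, and $k\leftarrow k+1$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The parameters $\alpha,\theta\le1\le\Lambda,\Gamma$ are chosen below. An attempt runs the solver at most $2n\Lambda$ times, and its state is bounded. Thus $Y$ and $Z$ are bounded martingales and optional stopping applies. Quantities with index $k=0$ are zero. The definition of a certificate shows that every completed step satisfies
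\begin{equation}\label{stationary}
\bigl|\ip{\nabla G(x_k,Z_k)+n(w_k-w_{k-1})}{h}\bigr|\le2\alpha\bigl(\tfrac1n+D_{Z_k}(h)\bigr)\quad(h\in X),\qquad \|w_k-nv_k\|^2\le\tfrac1n.
\end{equation}

Let $\delta_k$ be the sum of $\frac12\|nv_k-w_{k-1}\|^2$ and the Bregman distances of $G(\cdot,Z_k)$ at $x_k$ along the $m_k$ edges of step $k$. Let $S(\omega)^2$ be the sum of $|A_\omega h|^2$ over all edges $h$ formed so far. Let $\Sigma$ be the sum of $D_Z(u)$ over all kicks $\pm u$ made so far, with $Z$ taken just before the kick. With sums over the completed steps, we set
\begin{gather*}
\cH=\sum_{\ell<b}G(a_\ell,Z)+\frac12\|w\|^2+\sum_k\delta_k,\qquad
U=\int\bigl(|(r_0,S,AY,AZ)|^{s_\omega}-|r_0|^{s_\omega}\big)\,d\nu,\\
M=f(Z)+\|w\|^2+\frac1n\sum_k\bigl(f(x_k)+f(Z_k)+\|w_k\|^2\bigr).
\end{gather*}
Of these quantities, only $M$ will be computed by the method.

\begin{lemma}\label{Lem:energy}
Let $\alpha=c/b^2$ with $c$ sufficiently small. At the end of an attempt,
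\[
\E(\cH+U+\Sigma)\lesssim b^2,\qquad \E M\lesssim b^3,
\]
uniformly in $g,\rho,\Gamma,\theta$, and $\Lambda$.
\end{lemma}
\begin{proof}
The expectations in this proof may be taken at any stopping time between two passes of the loop.

Add \eqref{stationary} over the edges of step $k$, whose sum is $-v_k$, and use
\[
2\ip{w_k-w_{k-1}}{nv_k}=\|w_k\|^2-\|w_{k-1}\|^2+\|nv_k-w_{k-1}\|^2-\|nv_k-w_k\|^2.
\]
This shows that completing step $k$ raises $\cH$ by at most $2\alpha b(\frac1n+D_{Z_k}(u_k))+\frac1{2n}$ before the kick. By Lemma~\ref{Lem:average}(c), a kick $\pm u$ raises $\cH$ by at most $C\alpha bD_Z(u)$ in conditional mean. Initially $\cH=b/2$, so
\begin{equation}\label{E1}
\E\cH\le3b+C\alpha b\,\E\Sigma.
\end{equation}
A kick raises $f(Z)$ by at least $\frac12D_Z(u)$ in conditional mean. Concavity of $t\mapsto t^{s_\omega/2}$ gives $U\gtrsim\int\phi(|r_0|,S+|AZ|)\,d\nu$. Therefore
\begin{equation}\label{E2}
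\E\Sigma\le2\E f(Z)\lesssim\E U.
\end{equation}

To bound $U$, write $\zeta=(r_0,S,AY,AZ)$. For every vector $\eta$,
\begin{equation}\label{concave}
\tfrac12|\zeta+\eta|^{s_\omega}+\tfrac12|\zeta-\eta|^{s_\omega}\le(|\zeta|^2+|\eta|^2)^{s_\omega/2}\le|\zeta|^{s_\omega}+(|\zeta|^2+|\eta|^2)^{s_\omega/2-1}|\eta|^2.
\end{equation}
Since $|\zeta|\ge|r_Y|/2$, a kick by a stiff direction raises $U$ by at most $CD_Y(u)$ in conditional mean. The sum of these terms $D_Y(u)$ has expectation at most $2\E f(Y)\le2$, because $f(Y)<1$ at all times.

Now consider the completion of step $k$. It adds some $\Delta^2$ to $S^2$, and $|Au_k|\le\Delta$. By \eqref{concave}, it raises $|\zeta|^{s_\omega}$ in conditional mean by at most
\[
2(|\zeta|^2+2\Delta^2)^{s_\omega/2-1}\Delta^2.
\]
The edges of step $k$ are $x_{k-2^\ell}-x_k$ for $\ell<m_k$. By the binary expansion of $k$, the vector $-x_k$ is a sum of at most $b$ distinct edges. Hence $|Ax_k|\le\sqrt b\,S$ after the update, and every edge $h$ of step $k$ satisfies
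\[
|r_0|+|Ax_k|+|AZ_k|+|Ah|\le4\sqrt b\,(|\zeta|^2+2\Delta^2)^{1/2}.
\]
By the lower bound in Lemma~\ref{Lem:average}(b), the mean increment of $U$ is at most $Cb\delta_k$. As $G\ge0$, we conclude that
\begin{equation}\label{E3}
\E U\lesssim1+b\,\E\cH.
\end{equation}

For small $c$, inequalities \eqref{E1}, \eqref{E2}, and \eqref{E3} give $\E\cH\lesssim b$ and $\E(U+\Sigma)\lesssim b^2$. The bound for $M$ follows from three facts: $f(x_k)\lesssim bU$, the process $f(Z)$ is a submartingale, and $\|w\|^2\le2\cH$.
\end{proof}

\begin{lemma}\label{Lem:count}
Let $\alpha$ be as above and $\theta=(c\alpha^2/\Gamma)^{1/(s-1)}$, with $c$ sufficiently small. There is a choice of $\Lambda\le(b\Gamma)^C$ for which an attempt aborts with probability at most $1/8$.
\end{lemma}
\begin{proof}
Lemma~\ref{Lem:average}(b) implies
\begin{equation}\label{Psmooth}
P_k(x+h,Z)-P_k(x,Z)-\ip{\nabla P_k(x,Z)}{h}\lesssim\alpha^{-1}\bigl(D_Z(h)+\ip gh^2+n^2\|h\|^2\bigr).
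\end{equation}
A descent direction satisfies $\ip{\nabla P_k}{h}\le-\alpha/(2\Gamma n)$. If it is accepted, the right-hand side of \eqref{Psmooth} at $\theta h$ is at most $C\theta^s/(\alpha n)$. So the update lowers $P_k$ by at least $\theta\alpha/(4\Gamma n)$. Let $N_1$ be the number of these updates.

Let $x_k^0$ be the first trial point of step $k$, and consider
\[
\mathcal R=\sum_{j\text{ completed}}\bigl(P_j(x_j^0,Z_j)-P_j(x_j,Z_j)\bigr)+\bigl(P_k(x_k^0,Z)-P_k(x,Z)\bigr)\mathbf 1_{k\le n}.
\]
Completing a step does not change $\mathcal R$. By Lemma~\ref{Lem:average}(c), a kick by a stiff direction lowers it by at most $CD_Z(u)$ in conditional mean. At the end of the attempt we therefore have
\begin{equation}\label{count}
\frac{\theta\alpha}{4\Gamma n}\E N_1\le\E\mathcal R+C\,\E\Sigma.
\end{equation}

For a completed step $j$, put $h=x_j^0-x_j=(v_{j-1}-v_j)/m_j$. The gradient $\nabla P_j(x_j,Z_j)$ differs from the vector in \eqref{stationary} by at most $\sqrt n$ in norm. By \eqref{Psmooth}, the $j$th term of $\mathcal R$ is at most
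\[
C\alpha^{-1}\bigl(\tfrac1n+D_{Z_j}(h)+\ip gh^2+n^2\|h\|^2\bigr).
\]
Here $n^2\|h\|^2\le4\delta_j+2/n$. Also $\ip{g}{v_j}^2\le2b\delta_j$, and so $\ip gh^2\le4b(\delta_j+\delta_{j-1})$. By Lemma~\ref{Lem:calculus},
\[
D_{Z_j}(h)\lesssim b^2D_{Z_j}(u_j)+b^2D_{Z_{j-1}}(u_{j-1})+D_{Z_{j-1}}(Z_j-Z_{j-1}).
\]
For steps that are never completed, define $Z_j$ as the final value of $Z$. Then $(Z_j)$ is a martingale, so the last terms sum to at most $\E f(Z)$ in expectation.

For an unfinished step, $|Ax_k^0|\le2\sqrt b\,S$ and $(1+\ip g{x_k^0})^2\le8b\cH$. With Lemma~\ref{Lem:average}(a) and \eqref{stationary}, this gives $P_k(x_k^0,Z)\lesssim1+b(U+\cH)$. Inserting these estimates and Lemma~\ref{Lem:energy} into \eqref{count}, we obtain
\[
\frac{\theta\alpha}{4\Gamma n}\E N_1+\E\bigl[P_k(x,Z)\mathbf 1_{k\le n}\bigr]\le b^C.
\]
Each kick by a stiff direction adds at least $1/n$ to $\Sigma$, so $N\le N_1+n+n\Sigma$. Moreover, $f(x)\lesssim P_k(x,Z)$. Hence the final value of $(f(x)+f(Z)+N/n)\mathbf 1_{k\le n}$ has expectation at most $(b\Gamma)^C$, independently of $\Lambda$. Take $\Lambda$ to be eight times this bound and apply Markov's inequality.
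\end{proof}

It is essential in the next statement that $\Gamma$ does not deteriorate.

\begin{proposition}\label{Prop:amplify}
For each $b\ge2$ there is $\Gamma\lesssim b^6$ such that every $(\rho,\Gamma)$-solver of cost $T$ yields an $(nb^{-C}\rho,\Gamma)$-solver of cost $nb^C(T+n^C)$.
\end{proposition}
\begin{proof}
By Lemma~\ref{Lem:energy}, there is $M_0=Cb^3\ge1$, independent of $\Gamma$, such that $M>M_0$ has probability at most $1/8$. Stiff directions have norm at most $n^{-3/2}/\rho$, so $\E\|Y\|^2\le2\Lambda/(n\rho)^2$. Accept an attempt if it does not abort, $M\le M_0$, and $\|Y\|\le4\sqrt\Lambda/(n\rho)$. This has probability at least $5/8$, and we repeat attempts until one is accepted. An accepted attempt ends in one of three ways.

If it stops at a stiff direction $u$, then one of the vectors $u'=Y\pm u$ satisfies $f(u')\ge1$ and $\|u'\|\le5\sqrt\Lambda/(n\rho)$. We return $u'$ as a stiff direction.

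If it stops at a descent direction $h$, then one of the vectors $h'=\pm\sqrt n\,h$ satisfies $\ip g{h'}\le-1$ and $\|h'\|\le1$. Moreover, $f(h')\lesssim nD_Z(h)+f(Z)\lesssim M_0$.

Otherwise all $n$ steps are completed. Put $\bar x=\frac1n\sum_kx_k$ and $a=1+\ip g{\bar x}$. We have $f(\bar x)\le M_0$. Since $\|x_k\|\le\max_{j<k}\|x_j\|+\|v_k\|$, we also have $\|\bar x\|\le\sum_k\|v_k\|\le\sqrt{M_0}+1$. If $a\le1/2$, take $h'=\bar x$. If $a>1/2$, take $z'=-w_n/a$. In the latter case, averaging \eqref{stationary} over $k$ and using Lemma~\ref{Lem:calculus} gives
\[
|\ip{ag+w_n}{h}|\le\frac1n\sum_k\Bigl(|\ip{\nabla\Psi(x_k,Z_k)}{h}|+\frac2n+2D_{Z_k}(h)\Bigr)\lesssim M_0+f(h).
\]

Thus, unless a stiff direction is returned, we obtain either $h'$ or $z'$ such that
\[
\max\{\|h'\|,f(h')\}\le M_1,\quad\ip g{h'}\le-\tfrac12,
\qquad\text{or}\qquad
\|z'\|\le M_1,\quad|\ip{g-z'}{h}|\le M_1(1+f(h))
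\]
for all $h$. Here $M_1=Cb^3\ge1$ is independent of $g$ and $\Gamma$. We run the procedure with $M_1g$ in place of $g$ and return $h'/M_1$ or $z'/M_1$. By convexity, Definition~\ref{Def:solver} holds with $\Gamma=2M_1^2$.

With this $\Gamma$ we have $\Lambda\le b^C$. Each pass uses the given solver once and, by Lemma~\ref{Lem:average}(d), makes at most $n^C$ further calls. The expected cost is therefore at most $4n\Lambda(T+n^C)$.
\end{proof}

\begin{theorem}\label{Thm:upper}
Suppose that Assumptions~\ref{Ass:pq} and~\ref{Ass:type} hold and that $\ke\ge3$. There is a randomized method that always returns an $\epsilon$-solution of \eqref{model} and whose expected number of calls is at most
\[
\ke^{1/2}\exp\Bigl(C\sqrt{\log\ke\,\log\log\ke}\Bigr).
\]
The constant $C$ depends only on $p,q,s,Q$.
\end{theorem}
\begin{proof}
Apply Proposition~\ref{Prop:amplify} $j$ times, starting from the $(1,\Gamma)$-solver. This gives the ratio $(nb^{-C})^j$ at a cost of at most $2n^C(2nb^C)^j$. For a large target ratio $\rho$, take $b=\lceil\sqrt{\log\rho\log\log\rho}\,\rceil$ and the smallest sufficient $j$, so that $j\lesssim(\log\rho)/b$. We obtain a $(\rho,\Gamma)$-solver with $\Gamma\lesssim b^6$ and cost at most
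\begin{equation}\label{cost}
\rho\,n^Cb^{Cj}\le\rho\exp\bigl(C\sqrt{\log\rho\log\log\rho}\bigr).
\end{equation}

Suppose that $x\in K_0$ and $f(x)-f(x^*)\le\Delta$, where $\Delta\ge\epsilon$. We show how to halve $\Delta$. Put $R=(p\Delta/\mu)^{1/p}$, so that $\|x-x^*\|\le R$. Take $\rho=C\ke^{1/2}$ with $C$ so large that $\frac Lq(R/\rho)^q\le\Delta/2$ for every $\Delta\ge\epsilon$. For a constant $C_1\ge1$ fixed below, run the solver with input $(x,\,4C_1\nabla f(x),\,C_1\Delta,\,R)$.

If it returns a certificate, we test it with $h=x^*-x$ and find
\[
f(x)-f(x^*)+D_x(h)=-\ip{\nabla f(x)}{h}\le\frac{2C_1\Delta+D_x(h)}{4C_1}.
\]
Hence $f(x)-f(x^*)\le\Delta/2$.

If it returns a stiff direction $u$, the same conclusion holds. Indeed, suppose that $f(x_0)-f(x^*)>\Delta/2$. By weak smoothness, the ball of radius $R/\rho$ about $x^*$ contains no point with value $f(x_0)$, so it lies in $K_0$. Then $D_{x^*}(u)\le\Delta/2$, and Lemma~\ref{Lem:calculus}(c) gives $D_x(u)\lesssim\Delta$. For large $C_1$, this contradicts $D_x(u)\ge C_1\Delta$.

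If it returns a descent direction $h$, then
\[
f(x+th)\le f(x)-\frac{t\Delta}{4\Gamma}+Ct^s\Delta,\qquad 0\le t\le1.
\]
With $t=(c/\Gamma)^{1/(s-1)}$, the energy decreases by at least $c\Gamma^{-s/(s-1)}\Delta$. We replace $x$ by $x+th$ and repeat. This can happen at most $C\Gamma^{s/(s-1)}$ times.

Finally, Assumption~\ref{Ass:pq} applied to $x^*$ and $x_0$ implies $f(x_0)-f(x^*)\lesssim\epsilon\ke^{pq/(2(p-q))}$. Hence $O(\log\ke)$ halvings suffice, and \eqref{cost} gives the result.
\end{proof}

By Markov's inequality, Theorem~\ref{Thm:lower} also bounds the expected number of calls of methods that are always correct. So for $Q$ at least a constant depending on $s$, the dimension-independent complexity under Assumptions~\ref{Ass:pq} and~\ref{Ass:type} is $\ke^{1/2+o(1)}$. Equivalently, the optimal error after $n$ calls is $n^{-pq/(p-q)+o(1)}$.

\section{Application to the finite element problem}\label{Sec:FEM}
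Consider \eqref{sLap} on the unit square with $\beta=1$ and $1<s<2$. Let $X$ be the space of continuous piecewise linear functions vanishing on the boundary, on a uniform mesh of width $\mathsf h$. We use the $L^2$ norm and the initial guess $0$.

By \eqref{classical} and the inverse inequality,
\[
D_u(v)\lesssim\|\nabla v\|_{L^s}^s\lesssim\mathsf h^{-s}\|v\|_{L^2}^s.
\]
The set $K_0$ is bounded in $W_0^{1,s}$ uniformly in $\mathsf h$. For $u,u+v\in K_0$, the inequalities of H\"older and Sobolev therefore give
\[
D_u(v)\gtrsim\frac{\|\nabla v\|_{L^s}^2}{(\|\nabla u\|_{L^s}+\|\nabla v\|_{L^s})^{2-s}}\gtrsim\|v\|_{L^2}^2.
\]
Hence $\ke\lesssim\mathsf h^{-2}\epsilon^{-(2-s)/s}$. For $s=3/2$, the bound \eqref{generic} is $O(\mathsf h^{-6/5}\epsilon^{-1/5}\log\frac1\epsilon)$. Theorem~\ref{Thm:upper} needs $(\mathsf h^{-1}\epsilon^{-1/6})^{1+o(1)}$ evaluations of the same unregularized energy and its gradient, in expectation.

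\section{Conclusion}\label{Sec:Conclusion}
For unconstrained energies of $s$-Laplacian type, the exponent $\frac{q}{3q-2}$ in \eqref{generic} can be lowered to $\frac12$ and no further. The improvement uses no knowledge of the quasi-norm beyond $s$ and $Q$. When $q=s<2$, it requires visiting points with large gradients.

Our results have several limits. Theorem~\ref{Thm:upper} is a complexity statement. Its constants are large and degenerate as $s\to1$, and we make no claim of practical efficiency. We do not know whether the subpolynomial factor is necessary, and we have not treated composite terms or deterministic methods. The lower bounds concern the class of Definition~\ref{Def:type}, not the particular problem of Section~\ref{Sec:FEM}. Finally, Theorem~\ref{Thm:barrier} constrains the methods of~\cite{Park} only on runs whose gradients remain moderate. Whether some tolerance sequence lets those methods beat the generic exponent on this class remains open.

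\appendix
\section{Quasi-norm inequalities}\label{App}
The function $\phi(a,t)$ is nonincreasing in $a$ and increasing in $t$. For $0<\lambda\le1$, its definition gives
\begin{equation}\label{phi}
\lambda^2\phi(a,t)\le\phi(a,\lambda t)\le\lambda^s\phi(a,t),\qquad
\phi(\lambda a,t)\le\lambda^{-1}\phi(a,t),\qquad
\phi(\lambda a,\lambda t)\le\lambda\phi(a,t).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{Lem:calculus}]
Part (a) follows from \eqref{phi}. Part (b) follows from (a) and the convexity bound $D_x(\sum_ih_i)\le\frac1m\sum_iD_x(mh_i)$.

For (c), put $t=\max\{|Ah|,|A(y-x)|\}$. The numbers $|r_x|+t$ and $|r_y|+t$ agree within a factor $2$. Hence
\[
\phi(|r_y|,|Ah|)\le\phi(|r_y|,t)\le2\phi(|r_x|,t),
\]
which proves the first inequality. In particular, $D_y(x-y)\lesssim D_x(y-x)$. Exchanging $x$ and $y$ then proves the second.

For (d), convexity gives $\pm\ip{\nabla f(y)-\nabla f(x)}{h}\le D_x(y-x\pm h)$, and we apply (a) and (b).
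\end{proof}

\begin{proof}[Proof of Lemma~\ref{Lem:average}]
Let $t_1,t_2$ be independent and uniform on $[-1,1]$, and put $y=t_1x+\alpha t_2Z$. Part (a) follows from Lemma~\ref{Lem:calculus} and Jensen's inequality $\Psi(x,Z)\ge\E f(t_1x)$.

Put $a=|r_0|+|Ax|+\alpha|AZ|$. We claim that
\begin{equation}\label{mean}
\E\phi(|r_y|,t)\lesssim\phi(a,t).
\end{equation}
We may assume $a>0$. If $|Ax|$ and $\alpha|AZ|$ are at most $a/5$, then $|r_y|\ge a/5$. If $|Ax|>a/5$, then, given $t_2$, we have $|r_y|\ge\frac a5|t_1-t_0|$ for some real $t_0$, and
\[
\E|t_1-t_0|^{s_\omega-2}\le\frac1{s-1}.
\]
The case $\alpha|AZ|>a/5$ is symmetric. Thus $\E|r_y|^{s_\omega-2}\lesssim a^{s_\omega-2}$ in all cases. Together with $(|r_y|+t)^{s_\omega-2}\le t^{s_\omega-2}$, this proves \eqref{mean}.

The middle expression in (b) equals $\E D_y(t_1h)$. Its lower bound follows from $|r_y|\le a$ and \eqref{phi}. Its upper bound follows from \eqref{mean}, \eqref{phi}, and $a\ge\alpha|r_Z|$. The middle expression in (c) equals $\frac12\E[D_y(\alpha t_2u)+D_y(-\alpha t_2u)]$. By the same three facts, it is at most
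\[
C\int\phi(\alpha|r_Z|,\alpha|Au|)\,d\nu\lesssim\alpha D_Z(u).
\]

For (d), note that $\nabla\Psi=\E[t_1\nabla f(y)]$. Let $(t_1',t_2')$ be the nearest node and $y'$ the corresponding point. By Lemma~\ref{Lem:calculus},
\[
f(y)\lesssim\Lambda,\qquad D_y(y'-y)\lesssim j^{-s}\Lambda,\qquad D_y(h/j)\lesssim j^{-s}(\Lambda+D_Z(h)).
\]
Lemma~\ref{Lem:calculus}(d), applied to $h/j$, yields $|\ip{\nabla f(y')-\nabla f(y)}{h}|\lesssim j^{1-s}(\Lambda+D_Z(h))$. It also yields $|t_1-t_1'|\,|\ip{\nabla f(y)}{h}|\lesssim j^{-1}(\Lambda+D_Z(h))$. Adding these bounds and averaging proves (d).
\end{proof}

\end{document}
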